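# A Short Proof of the Stationarity Bound for Pipelined Cyclic Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-harvesting federated learning must schedule local training around the time that clients need to recharge. The PipeCycle framework of Jeong and Pappas does so by letting up to $G$ groups train concurrently, and its main theorem bounds the smallest expected squared gradient norm along a virtual trajectory. We prove this bound in a few lines, from a count of the groups, the maximum of a quadratic, and smoothness. The proof divides the transient term by 16, removes the additive floor, and needs no assumption on gradient noise or data heterogeneity. As in the original argument, the denominator $\zeta$ of the bound must be positive, since otherwise the statement is false or undefined. Our argument also shows that *the bound already holds at the initial model, so it does not certify progress in training*. A separate short argument extends the bound to every iterate.

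## I. Introduction

In federated learning (FL), clients train a shared model without exchanging their data [2]. When they run on harvested energy, a session of local training can take many time slots and be followed by a long recharge. Jeong and Pappas [1] proposed PipeCycle for this setting. Several groups train at once, and each passes its aggregated model to a later group.

The main guarantee for PipeCycle is the stationarity bound of [1, Theorem 1]. Its derivation uses a lemma on the second moment of a group update and another on the distance between virtual and actual models. These feed a perturbed descent recursion, which is summed by counting how often each stale gradient occurs. We know of no other derivation.

In this work, we show that none of these estimates is needed. A horizon that fits $d_{\max}$ consecutive training sessions contains $T\le Gd_{\max}$ aggregation events. The denominator $\zeta$ is a concave quadratic in the learning rate, and this count forces $\zeta T\le 1/(32L)$, where $L$ is the smoothness constant. The transient term of the bound is therefore at least $32L(f(\mathbf x_0)-f^*)$. On the other hand, smoothness gives $\|\nabla f(\mathbf x_0)\|^2\le 2L(f(\mathbf x_0)-f^*)$. This is the whole proof.

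We also check that nothing is lost by arguing at the initial model. Under the assumptions printed in [1], the bound holds at every iterate, so the range of the minimum is immaterial. Under the customary averaged form of the heterogeneity assumption, the initial model can be the only iterate at which it holds. The proof of the main theorem uses neither of these complements.

## II. Background and Related Work

### A. Virtual Iterates and Smoothness

The analysis in [1] follows the perturbed-iterate method of Mania et al. [3] and the virtual iterates of Mishchenko et al. [4]. These methods establish descent for an auxiliary sequence and then control its distance from the actual models. We use only the textbook inequality between the gradient norm and the optimality gap of a smooth function [5, Sec. 1.2.3]. Our contribution is the observation that the constants of [1] reduce the theorem to this inequality.

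### B. Cyclic Participation and Local Drift

Cho et al. [6] analyzed cyclic participation under a two-level heterogeneity condition stated with group averages. The condition in [1] has the same shape but is printed with group sums. We treat both forms.

Our two complements borrow from the literature on local stochastic gradient descent (SGD). The bound at every iterate uses a self-bounding drift estimate of a kind that is standard there; see, e.g., [7]. One of our counterexamples uses the piecewise quadratic of Woodworth et al. [8], on which local SGD has a bias that averaging over clients cannot remove. Glasgow, Yuan, and Ma [9] determined the sharp size of this bias. The function and the mechanism are due to these authors, and we verify the two-step case that we need.

## III. System Model

We use the model and notation of [1]. The $N$ clients minimize

$$
f(\mathbf x)=\frac1N\sum_{i\in[N]}f_i(\mathbf x),\qquad f^*:=\inf f>-\infty, \tag{1}
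$$

over the slots $1,\dots,S_{\mathrm{tot}}$. In each slot, each client harvests a battery unit with probability $\delta\in(0,1]$. Groups of at most $n_G$ idle and sufficiently charged clients are formed, with priority for those who have been idle longest. **Each group trains for $B$ consecutive slots, and at most $G$ groups are active in any slot.** The main proof uses no other property of the schedule.

Let $\mathbb G_1,\dots,\mathbb G_T$, with $T\ge1$, be the groups that finish within the horizon, in order of completion. Put $d_{\max}=\lfloor S_{\mathrm{tot}}/B\rfloor$. Group $\mathbb G_\tau$ starts from an earlier model $\mathbf x_{\pi(\tau)}$, where $0\le\pi(\tau)<\tau$. This is the oldest model waiting in the relay queue, or the server's model if the queue is empty. With learning rate $\gamma>0$ and stochastic gradients $g_i$, each member computes

$$
\mathbf y^{(i)}_{\tau,0}=\mathbf x_{\pi(\tau)},\qquad
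\mathbf y^{(i)}_{\tau,b+1}=\mathbf y^{(i)}_{\tau,b}-\gamma g_i\big(\mathbf y^{(i)}_{\tau,b}\big),\qquad 0\le b<B. \tag{2}
$$

The group update is $\bar\Delta_\tau=\sum_{i\in\mathbb G_\tau}w_\tau^{(i)}\big(\mathbf y^{(i)}_{\tau,B}-\mathbf x_{\pi(\tau)}\big)$, where the weights are nonnegative and sum to one. The actual and virtual models are

$$
\mathbf x_\tau=\mathbf x_{\pi(\tau)}+\bar\Delta_\tau,\qquad
\mathbf z_\tau=\mathbf x_0+\sum_{m=1}^{\tau}\bar\Delta_m . \tag{3}
$$

In particular, $\mathbf z_0=\mathbf x_0$. We write $\omega^2=\max_\tau\sum_{i\in\mathbb G_\tau}(w^{(i)}_\tau)^2\le1$.

The schedule does not depend on the sampled gradients. We fix it and take expectations over the mini-batches, so that $T$ and $\omega$ are numbers, as in the statement of [1].

## IV. Convergence Analysis

The three assumptions of [1] are as follows.

**Assumption 1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$.

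**Assumption 2** (Gradient noise). Each evaluation of $g_i$ uses a fresh, independent mini-batch. For all $\mathbf x$, $\mathbb E[g_i(\mathbf x)]=\nabla f_i(\mathbf x)$ and $\mathbb E\|g_i(\mathbf x)-\nabla f_i(\mathbf x)\|^2\le\sigma^2$.

**Assumption 3** (Heterogeneity). Let $\mathbf h_\tau=\sum_{j\in\mathbb G_\tau}\nabla f_j$. For all $\mathbf x$, $\tau$, and $i\in[N]$,

$$
\|\nabla f_i(\mathbf x)-\mathbf h_\tau(\mathbf x)\|\le\tilde\alpha,\qquad
\|\mathbf h_\tau(\mathbf x)-\nabla f(\mathbf x)\|\le\tilde\beta .
$$

By **Assumption 3′** we mean the averaged variant in the style of [6]. There $\mathbf h_\tau=\sum_{j\in\mathbb G_\tau}w_\tau^{(j)}\nabla f_j$, and $i$ ranges over $\mathbb G_\tau$.

For $\gamma<1/\big(4BL(d_{\max}^2+1)(G-1)\big)$, Theorem 1 of [1] asserts that

$$
\min_\tau\mathbb E\|\nabla f(\mathbf z_\tau)\|^2\le\frac{f(\mathbf x_0)-f^*}{\zeta T}+\frac{\Lambda^2}{\zeta}, \tag{4}
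$$

where

$$
\zeta=\frac{B\gamma}{2}-2KLB^2\gamma^2,\qquad K=1+(d_{\max}^2+1)(G-1)^2, \tag{5}
$$

and, with $M=(d_{\max}+1)(G-1)+1$,

$$
\Lambda^2=LM\Big(B\gamma^2\sigma^2\omega^2+4L^2B^2\gamma^2+4B^2\gamma^2(\tilde\alpha+\tilde\beta)^2\Big)+\frac{\tilde\beta^2B\gamma}{2}. \tag{6}
$$

Three conventions are implicit in this statement.

1. **$\zeta>0$.** The proof in [1] asserts this and divides by $\zeta$. The printed learning-rate condition does not imply it, so we state it as a hypothesis.
2. **$G\ge2$.** The learning-rate condition divides by $G-1$.
3. **The trajectory includes the initial model.** The proof in [1] sums from $\tau=0$, and its final minimum includes $\mathbf x_{\pi(1)}=\mathbf x_0$.

Theorem 2 below dispenses with the third convention, and the Remark shows that the first two cannot be dropped.

**Theorem 1** (Stationarity bound). *Let Assumption 1 hold, let $G\ge2$, and let $\gamma$ be any learning rate with $\zeta>0$. Then*

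$$
\min_{\tau}\mathbb E\|\nabla f(\mathbf z_\tau)\|^2\le\|\nabla f(\mathbf x_0)\|^2\le\frac{f(\mathbf x_0)-f^*}{16\,\zeta T}. \tag{7}
$$

*In particular, (4) holds.*

*Proof.* See Appendix B.1.

The system-level bound of [1, Corollary 1] is obtained there from a steady-state approximation of $T$. Our argument gives it without approximation.

**Corollary 1** (Bound in system parameters). *Under the hypotheses of Theorem 1, let $r=\min\big\{\frac{N\delta}{n_G(B+1-B\delta)},\frac GB\big\}$. Then*

$$
\min_\tau\mathbb E\|\nabla f(\mathbf z_\tau)\|^2\le\frac{f(\mathbf x_0)-f^*}{8\,\zeta S_{\mathrm{tot}}\,r}.
$$

*Proof.* See Appendix B.2.

By (7), the transient term of (4) is at least $16\|\nabla f(\mathbf x_0)\|^2$, however long the horizon is. The reason is that $\zeta>0$ keeps the total step length $B\gamma T$ below $1/(4L)$. The same fact controls all later iterates.

**Theorem 2** (Bound at every iterate). *Let Assumptions 1–3 hold, with $G\ge2$ and $\zeta>0$. For every $0\le\tau\le T$ and $\mathbf u\in\{\mathbf z_\tau,\mathbf x_\tau\}$,*

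$$
\mathbb E\|\nabla f(\mathbf u)\|^2\le\frac{f(\mathbf x_0)-f^*}{\zeta T}+\frac{\Lambda^2}{\zeta}.
$$

*With Assumption 3′ in place of Assumption 3, the same holds after replacing $\omega$ by $\max\{\omega,LB\gamma T\}$ in (6).*

*Proof.* See Appendix B.3.

**Remark** (Necessity of the conventions).

(a) For every $G\ge2$, the learning-rate range printed in [1] contains values with $\zeta<0$, and (4) is false at all of them.

(b) For $G=1$, (4) can fail although $\zeta>0$, under either Assumption 3 or Assumption 3′.

(c) Under Assumptions 1, 2, and 3′, with $G=2$ and $\zeta>0$, (4) can fail if the minimum is restricted to $\tau\ge1$.

*Proof.* See Appendix B.4.

Part (c) comes from the drift of the local models. The derivation in [1] omits this drift in an approximate equality, where it evaluates the expected group update at the reference model. Theorem 1 needs no such step.

## V. Conclusions

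The stationarity bound for PipeCycle follows from $T\le Gd_{\max}$, the formula for $\zeta$, and smoothness. The proof is independent of the noise, the heterogeneity, and the relay rule, and it yields a stronger inequality. For the same reason, the bound cannot distinguish PipeCycle from a method that never leaves its initial model. This has no bearing on the experimental findings of [1].

A guarantee that reflects those findings would have to let $B\gamma T$ grow with the horizon. Since each ancestry chain is a run of federated averaging with changing participants, analyzing the chains separately is a natural direction for future work.

## References

[1] E. Jeong and N. Pappas, "Computation-aware energy-harvesting federated learning with pipelined cyclic scheduling," arXiv:2511.11949.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

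[3] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[4] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," in *Proc. NeurIPS*, 2022, arXiv:2206.07638.

[5] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[6] Y. J. Cho, P. Sharma, G. Joshi, Z. Xu, S. Kale, and T. Zhang, "On the convergence of federated averaging with cyclic client participation," in *Proc. ICML*, 2023, arXiv:2302.03109.

[7] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020, arXiv:1910.06378.

[8] B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir, and N. Srebro, "Is local SGD better than minibatch SGD?" in *Proc. ICML*, 2020, arXiv:2002.07839.

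[9] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *Proc. AISTATS*, 2022, arXiv:2111.03741.

## Appendix A. Preliminaries

By Assumption 1, $\nabla f$ is $L$-Lipschitz. Integrating along a segment gives $f(\mathbf x+\mathbf v)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf v\rangle+\frac L2\|\mathbf v\|^2$. Taking $\mathbf v=-\nabla f(\mathbf x)/L$ and using $f\ge f^*$, we obtain the standard inequality

$$
\|\nabla f(\mathbf x)\|^2\le2L\big(f(\mathbf x)-f^*\big). \tag{8}
$$

## Appendix B. Convergence Analyses

### B.1 Proof of Theorem 1

Any $B$ consecutive slots contain a multiple of $B$. Hence each group is active in one of the slots $B,2B,\dots,d_{\max}B$, and each of these slots holds at most $G$ groups. Since $G\ge2$,

$$
T\le Gd_{\max}\le 2d_{\max}(G-1)\le K .
$$

Put $\theta=LB\gamma T$. Multiplying (5) by $LT$ and using $K\ge T$ gives

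$$
0<L\zeta T\le\frac\theta2-2\theta^2=\frac1{32}-2\Big(\theta-\frac18\Big)^2\le\frac1{32}. \tag{9}
$$

Since $\mathbf z_0=\mathbf x_0$, (8) and (9) yield

$$
\min_\tau\mathbb E\|\nabla f(\mathbf z_\tau)\|^2\le\|\nabla f(\mathbf x_0)\|^2\le2L\big(f(\mathbf x_0)-f^*\big)\le\frac{f(\mathbf x_0)-f^*}{16\,\zeta T}.
$$

This is (7), and (4) follows because $\Lambda^2/\zeta\ge0$. ∎

### B.2 Proof of Corollary 1

The derivation of (9) applies to any positive number at most $Gd_{\max}$ in place of $T$. Since $d_{\max}\ge1$, we have $S_{\mathrm{tot}}r\le GS_{\mathrm{tot}}/B<G(d_{\max}+1)\le2Gd_{\max}$. We may therefore use $S_{\mathrm{tot}}r/2$ and conclude by (8) as before. ∎

### B.3 Proof of Theorem 2

Write $\|X\|_{\mathrm{rms}}=(\mathbb E\|X\|^2)^{1/2}$, and set

$$
a=\|\nabla f(\mathbf x_0)\|,\qquad \kappa=\tilde\alpha+\tilde\beta,\qquad \nu=L\gamma\sigma\sqrt{BT}.
$$

By (9), $\theta<1/4$. Let $\bar\omega=\omega$ under Assumption 3 and $\bar\omega=\max\{\omega,\theta\}$ under Assumption 3′. Let $q$ be the maximum of $\|\nabla f_i(\mathbf y^{(i)}_{m,b})\|_{\mathrm{rms}}$ over $1\le m\le T$, $i\in\mathbb G_m$, and $0\le b<B$. It is finite by Assumptions 1 and 2 and induction on the steps.

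By (2) and (3), $\mathbf u-\mathbf x_0$ is a sum of at most $BT$ terms $-\gamma\sum_iw_m^{(i)}g_i(\mathbf y^{(i)}_{m,b})$ with distinct pairs $(m,b)$. The same holds for $\mathbf y-\mathbf x_0$, where $\mathbf y$ is any local iterate, except that the client's own steps put weight one on that client.

Split each $g_i$ into its gradient and its noise. The noise terms are orthogonal in mean square by Assumption 2. Applying the triangle inequality to the gradient terms gives

$$
L\|\mathbf u-\mathbf x_0\|_{\mathrm{rms}}\le\theta q+\omega\nu,\qquad
L\|\mathbf y-\mathbf x_0\|_{\mathrm{rms}}\le\theta q+\nu. \tag{10}
$$

We claim that

$$
\theta q\le a+3\theta\kappa+2\bar\omega\nu. \tag{11}
$$

*Case $\bar\omega\ge\theta$.* Either heterogeneity assumption gives $\|\nabla f_i(\mathbf x_0)\|\le a+\kappa$ for every participating client. Smoothness and (10) give $q\le a+\kappa+\theta q+\nu$. Hence $q\le\frac43(a+\kappa+\nu)$, which implies (11).

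*Case $\bar\omega<\theta$.* Here Assumption 3 is in force and $\omega<1$, so some group $\mathbb G_m$ has $n\ge2$ members. Averaging the first inequality of Assumption 3 over these members gives $(1-\frac1n)\|\mathbf h_m(\mathbf x)\|\le\tilde\alpha$. Thus $\|\mathbf h_m(\mathbf x)\|\le2\tilde\alpha$, and $\|\nabla f_i(\mathbf x)\|\le3\tilde\alpha$ for all $i$ and $\mathbf x$. Hence $q\le3\kappa$, and (11) holds again.

Smoothness, (10), and (11) now give $\|\nabla f(\mathbf u)\|_{\mathrm{rms}}\le2a+3\theta\kappa+3\bar\omega\nu$. Since $4+\frac94+9<16$, the Cauchy–Schwarz inequality yields

$$
\mathbb E\|\nabla f(\mathbf u)\|^2\le16a^2+16\big(4\theta^2\kappa^2+\bar\omega^2\nu^2\big).
$$

The first term is at most $(f(\mathbf x_0)-f^*)/(\zeta T)$ by (7). For the second, use $1/\zeta\ge32LT$ and $M\ge Gd_{\max}/2\ge T/2$. With $\bar\omega$ in (6), these give

$$
\frac{\Lambda^2}{\zeta}\ge16L^2T^2\big(4B^2\gamma^2\kappa^2+B\gamma^2\sigma^2\bar\omega^2\big)=16\big(4\theta^2\kappa^2+T\bar\omega^2\nu^2\big).
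$$

As $T\ge1$, the proof is complete. ∎

### B.4 Proof of the Remark

*Part (a).* By (5), $\zeta<0$ exactly when $\gamma>1/(4BLK)$. Since $K>(d_{\max}^2+1)(G-1)$, the printed range contains such $\gamma$. As $\Lambda^2>0$, the right side of (4) is then negative.

In the examples below, $\delta=1$, the weights are equal, and ties are broken by client index. There are enough clients to fill each vacancy in the pipeline with a group of $n=n_G$ members. The schedule is then deterministic and independent of the losses, with $\pi(\tau)=\max\{\tau-G,0\}$ and $\omega^2=1/n$.

*Part (b) under Assumption 3.* Take $G=B=1$, $T=n=10^4$, $N=2nT$, $\gamma=10^{-3}$, $\sigma=0$, $f(x)=\sin x$, and $x_0=0$. At most half of the clients participate within the horizon. Give each of them the loss $f/n$. Give each of the others the loss $cf$, with $c\in[1,2]$ chosen so that (1) holds.

Assumptions 1–3 hold with $L=2$, $\tilde\alpha=1$, and $\tilde\beta=0$. Each event moves the model by at most $\gamma/n$, so the left side of (4) is at least $\cos^2\gamma>0.99$. The right side is $(T^{-1}+40\gamma^2)/(\gamma/2-4\gamma^2)<0.3$.

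*The remaining cases.* Following [8], [9], give every client the loss

$$
f(x)=\begin{cases}x^2/2,&x\le0,\\ x^2/4,&x>0,\end{cases}
\qquad\text{so that}\qquad f'(x)=\tfrac34x-\tfrac14|x| .
$$

Let $g_i=f'\pm\sigma$ with independent fair signs, and take $B=2$ and $\sigma^2=n$. Assumptions 1, 2, and 3′ hold with $L=1$ and $\tilde\alpha=\tilde\beta=0$, and $\Lambda^2=18M\gamma^2$. The condition $\zeta>0$ forces $\gamma<1/8$.

A client's local iterates satisfy

$$
\mathbb E y_{b+1}=\Big(1-\frac{3\gamma}4\Big)\mathbb Ey_b+\frac\gamma4\,\mathbb E|y_b| .
$$

Also $\mathbb E|y_1|\ge\gamma\sigma$, because $|v+\gamma\sigma|+|v-\gamma\sigma|\ge2\gamma\sigma$ for every $v$. Therefore $\mathbb Ey_0\ge0$ implies $\mathbb Ey_1\ge0$ and $\mathbb Ey_2\ge\gamma^2\sigma/4$. By induction, $x_0\ge0$ implies $\mathbb Ex_\tau\ge\gamma^2\sigma/4$ for all $\tau\ge1$. Since $|f'(u)|\ge|u|/2$, Jensen's inequality gives

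$$
\mathbb Eu\ge\gamma^2\sigma/4\quad\Longrightarrow\quad\mathbb E[f'(u)^2]\ge\gamma^4n/64. \tag{12}
$$

For part (b) under Assumption 3′, take $G=1$, $\gamma=1/16$, $x_0=\sigma$, and $T=n$. Then $z_\tau=x_\tau$, and (12) applies to $z_\tau$ for every $\tau\ge0$. The right side of (4) equals $(\frac14+18\gamma^2)/\zeta$ with $\zeta=1/32$, so (4) fails for large $n$.

For part (c), take $G=2$ and $x_0=0$, and fix a horizon and a learning rate with $\zeta>0$. For $\tau\ge1$ we have $z_\tau=x_\tau+x_{\tau-1}$, so (12) applies to $z_\tau$. The right side of (4) equals $18M\gamma^2/\zeta$, which does not depend on $n$. For large $n$, it is exceeded at every $\tau\ge1$. ∎
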